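# Sharp exponents for the convergence radius of SQP for elliptic optimal control problems with Lavrentiev-type mixed constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how the local convergence of the SQP method depends on $\varepsilon$ for semilinear elliptic control problems with the constraints $u\ge0$ and $\varepsilon u+y\ge y_c$. The bounds on the data, the optimal control and the adjoint state, the second-order condition and the separation of the active sets are assumed to be uniform in $\varepsilon$. The radius of convergence is then at least of order $\varepsilon^{3/4}$, and at least of order $\varepsilon^{1/2}$ if $y_c$ has a fixed modulus of continuity. For quadratic control costs the corresponding orders are $\varepsilon^{1/2}$ and $1$. Examples show that none of the three positive exponents can be lowered. For one fixed, smooth, strictly convex problem in three dimensions, the radius is $O(\varepsilon^{1/4})$.

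**Keywords:** optimal control, sequential quadratic programming, mixed control-state constraints, Lavrentiev regularization, radius of convergence.

## 1. Introduction

We consider the sequential quadratic programming (SQP) method for the problem

$$\text{Minimize }\int_\Omega\phi(\xi,y(\xi),u(\xi))\,d\xi \tag{$\mathbf P_\varepsilon$}$$

in a bounded domain $\Omega\subset\mathbb R^N$, $N\in\{2,3\}$. The control $u\in L^\infty(\Omega)$ and the state $y$ are coupled by the elliptic equation

$$Ay+d(\xi,y)=u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega, \tag{1.1}$$

and they have to satisfy

$$u\ge0,\qquad \varepsilon u+y\ge y_c\quad\text{in }\Omega. \tag{1.2}$$

Griesse, Metla and Rösch (2010) proved that, for fixed $\varepsilon>0$, the method converges locally and quadratically if a second-order condition holds and the two active sets are separated. The mixed constraint often serves as a regularization of $y\ge y_c$ (Meyer, Rösch and Tröltzsch, 2006), so $\varepsilon$ is small in applications. This raises the question of how much of the convergence theorem survives as $\varepsilon\to0$.

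We know of no earlier answer. The general theory of Alt (1990) has constants which depend on the problem. The results for control constraints, from Tröltzsch (1999) to Casas and Mateos (2025), do not cover (1.2). Hintermüller, Tröltzsch and Yousept (2008) analyze a semismooth Newton method for a fixed Lavrentiev parameter and study its limit numerically. Stability for pure state constraints is treated in Griesse (2006), and second-order conditions under regularization in Krumbiegel, Neitzel and Rösch (2012).

We determine the worst-case exponents when the hypotheses of Griesse, Metla and Rösch (2010) hold with uniform constants and the optimal control and adjoint state stay bounded.

| | $y_c\in L^\infty(\Omega)$ | $y_c$ with a fixed modulus of continuity |
|---|---|---|
| radius, general $\phi$ | $\varepsilon^{3/4}$ | $\varepsilon^{1/2}$ |
| radius, quadratic control cost | $\varepsilon^{1/2}$ | $1$ |
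| constant in the quadratic estimate | $\varepsilon^{-5/2}$ | $\varepsilon^{-2}$ |

Each entry is a guarantee, up to a constant factor. The entries $\varepsilon^{3/4}$ and $\varepsilon^{-5/2}$ are attained up to an arbitrarily small loss in the exponent. The other entries which depend on $\varepsilon$ are attained up to constant factors.

The examples have data which vary with $\varepsilon$ within the uniform bounds, but the upper right entry is also attained by one fixed problem. In the examples for the first row, all subproblems are strictly convex and the iterates oscillate forever. In the example for the second row, a subproblem is unbounded below.

Security sets are taken from Alt et al. (2010), who build on Malanowski (2001). The projection formula for the multipliers is that of Rösch and Tröltzsch (2007) and Alt et al. (2010). As in Bonnans (1994), we compare each iterate directly with the solution and do not use strong regularity. The exponents come from a duality estimate for the adjoint state and from a multipole construction which nearly attains it.

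Sections 2 and 3 introduce the assumptions and the method. Section 4 estimates a single step, and Section 5 proves the convergence theorems. Section 6 shows that the exponents are sharp. Section 7 gives the examples with fixed data, and Section 8 comments on the scope of the results. Two auxiliary lemmas are proved in the Appendix.

We write $\|\cdot\|_q$ for the norm of $L^q(\Omega)$, $(\cdot,\cdot)$ for the scalar product of $L^2(\Omega)$, $\chi_E$ for an indicator function and $B_s$ for the ball $\{|\xi|<s\}$. Further,

$$\mathcal Y:=H^2(\Omega)\cap H^1_0(\Omega)\hookrightarrow C^{0,1/2}(\overline\Omega),\qquad W:=\mathcal Y\times L^\infty(\Omega)\times\mathcal Y\times L^\infty(\Omega)\times L^\infty(\Omega).$$

Pointwise relations hold almost everywhere, and the argument $\xi$ is often omitted.

## 2. Assumptions and optimality conditions

**Assumptions**

**(A1)** $\Omega$ is convex or of class $C^{1,1}$. The operator $Ay=-\operatorname{div}(A_0\nabla y)+a_0y$ is coercive on $H_0^1(\Omega)$, with $A_0$ Lipschitz continuous and uniformly elliptic and $a_0\in L^\infty(\Omega)$. Moreover, $y_c\in L^\infty(\Omega)$ and $0<\varepsilon\le1/2$.

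**(A2)** The functions $d$ and $\phi$ are measurable in $\xi$ and of class $C^2$ in the remaining variables. At $y=u=0$, they and their derivatives up to order two are bounded by $K_0$. Their second derivatives have the Lipschitz constant $L_0(s)$ on $\{|y|,|u|\le s\}$. Finally, $d_y\ge0$ and $\phi_{uu}\ge m>0$.

The first-order conditions for $w=(y,u,p,\mu_1,\mu_2)\in W$ consist of (1.1), (1.2) and

$$A^\star p+d_y(y)p+\phi_y(y,u)=\mu_2,\qquad \phi_u(y,u)=p+\mu_1+\varepsilon\mu_2, \tag{2.1}$$

$$\mu_1,\mu_2\ge0,\qquad \mu_1u=0,\qquad\mu_2(\varepsilon u+y-y_c)=0. \tag{2.2}$$

A superscript $*$ or $k$ on $d$, $\phi$ and their derivatives means evaluation at $w^*$ or $w^k$.

**(A3)** The point $w^*\in W$ satisfies the first-order conditions and $\|u^*\|_\infty+\|p^*\|_\infty\le M$. With some $\alpha>0$,

$$\int_\Omega(\phi^*_{yy}+d^*_{yy}p^*)\eta^2+2\phi^*_{yu}\eta v+\phi^*_{uu}v^2\,d\xi\ge\alpha\|v\|_2^2$$

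holds for all $\eta\in\mathcal Y$ and $v=(A+d_y^*)\eta$.

**(A4)** For some $\sigma>0$, the security sets

$$S_1^\sigma=\{u^*\le\sigma\},\qquad S_2^\sigma=\{\varepsilon u^*+y^*-y_c\le\sigma\}$$

are disjoint.

These are the hypotheses of Griesse, Metla and Rösch (2010) with the constants named. They hold throughout. The next two conditions are imposed only where stated.

**(C)** The bound $y_c$ is uniformly continuous with modulus $\omega$.

**(T)** The control cost is quadratic: $\phi=\psi(\xi,y)+\frac12\gamma(\xi)(u-u_d(\xi))^2$.

We call $\Omega,A,K_0,L_0,m,M,\alpha,\sigma$, and $\omega$ if (C) is used, the **structural constants**. In Sections 3–5, the positive numbers $c$ and $C$ depend on these alone. The functions $d,\phi,y_c$ and the point $w^*$ may otherwise vary with $\varepsilon$. The usual estimates for (1.1) give $\|y^*\|_{H^2}\le C$.

To treat both columns of the table together, we put

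$$\kappa:=1\ \text{ if (C) is assumed},\qquad \kappa:=\varepsilon^{-1/2}\ \text{ otherwise}.$$

## 3. The SQP method and its radius of convergence

Given $w^k\in W$, let

$$L=A+d_y^k,\qquad a=\phi^k_{uu},\qquad b=\phi^k_{yu},\qquad h=\phi^k_{yy}+d^k_{yy}p^k.$$

Let $Q$ be the symmetric bilinear form with $Q(x,x)=\int_\Omega hy^2+2byu+au^2\,d\xi$ for $x=(y,u)$. The next iterate consists of the global solution and the multipliers of

$$\text{Minimize }\ (\phi_y^k,y-y^k)+(\phi_u^k,u-u^k)+\tfrac12Q(x-x^k,x-x^k) \tag{$\mathbf{QP}_k$}$$

subject to $y\in\mathcal Y$, $Ay+d^k+d_y^k(y-y^k)=u$ and (1.2).

**Definition 3.1** *The **radius of convergence** $\rho$ is the supremum of all $r$ with the following property. If $\|w^0-w^*\|_W<r$, then, however the multipliers are chosen, every $(\mathbf{QP}_k)$ has a unique global solution and yields an iterate $w^{k+1}\in W$, and $w^k\to w^*$ in $W$.*

We denote the errors by

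$$w^k-w^*=(Y^k,U^k,P^k,\nu_1^k,\nu_2^k),\qquad w^{k+1}-w^*=(Y,U,P,\nu_1,\nu_2),$$

and we drop the index $k+1$ from the components of $w^{k+1}$ as well. The optimality system of $(\mathbf{QP}_k)$ consists of (1.2), (2.2) and

$$\begin{aligned}L^\star P+hY+bU-\nu_2&=\delta_1,\\ aU+bY-P-\nu_1-\varepsilon\nu_2&=\delta_2,\\ LY-U&=\delta_3,\end{aligned} \tag{3.1}$$

where

$$\begin{aligned}\delta_1&=(d_y^*-d_y^k)p^*+\phi_y^*-\phi_y^k+hY^k+bU^k,\\ \delta_2&=\phi_u^*-\phi_u^k+bY^k+aU^k,\qquad \delta_3=d^*-d^k+d_y^kY^k.\end{aligned}$$

If $\|Y^k\|_\infty+\|U^k\|_\infty\le1$, Taylor's formula gives

$$|\delta_1|\le C(|Y^k|^2+|U^k|^2+|Y^kP^k|),\quad|\delta_2|\le C(|Y^k|^2+|U^k|^2),\quad|\delta_3|\le C|Y^k|^2. \tag{3.2}$$

Under (T), changing $u^k$ only adds a constant to the objective of $(\mathbf{QP}_k)$. All terms with $U^k$ can then be omitted, both here and in the next lemma.

**Lemma 3.1** *If $\|Y^k\|_\infty+\|U^k\|_\infty+\|P^k\|_1\le c$, then*

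$$\begin{gathered}Q(x,x)\ge\tfrac\alpha2\|v\|_2^2\quad\text{for all }x=(L^{-1}v,v),\ v\in L^2(\Omega),\\ m\le a\le C,\qquad\|b\|_\infty+\|h\|_1+\|d_y^k\|_\infty\le C.\end{gathered} \tag{H}$$

*Proof.* Denote the sum in the hypothesis by $e$. The functions $a,b,d_y^k$ differ from their values at $w^*$ by at most $Ce$ in $L^\infty(\Omega)$, and $h$ does so in $L^1(\Omega)$. Also $\|L^{-1}v-(A+d_y^*)^{-1}v\|_\infty\le Ce\|v\|_2$. Hence $Q(x,x)$ differs from the integral in (A3) by at most $Ce\|v\|_2^2$. ∎

Whenever (H) holds, $(\mathbf{QP}_k)$ is uniquely solvable and $w^{k+1}\in W$ exists, see Lemma A.2.

## 4. Estimates for a single step

In this section we suppose (H) and abbreviate $S_i=S_i^{\sigma/2}$. We note for later use that, for $\kappa=\varepsilon^{-1/2}$, the constants of this section depend only on $\Omega$, $A$, $\sigma$ and the constants in (H).

The first lemma shows at what cost a source term can be compensated without changing the nearly active constraints.

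**Lemma 4.1** *If $\|f\|_\infty\le1$, there are $\eta\in\mathcal Y$ and $v\in L^\infty(\Omega)$ such that*

$$L\eta=v+f,\qquad v=0\text{ on }S_1,\qquad\varepsilon v+\eta=0\text{ on }S_2,$$

$$\|\eta\|_\infty\le C,\qquad\|v\|_2\le C\kappa,\qquad\|v\|_\infty\le C\kappa^2.$$

*Proof.* For $\kappa=\varepsilon^{-1/2}$, take $V=\chi_{S_2}/\varepsilon$, $\eta=(L+V)^{-1}f$ and $v=-V\eta$. The claims follow from (A4) and Lemma A.1(b).

Now assume (C). On $S_2$ we have $y^*-y_c\le\sigma/2$. On $S_1$, (A4) gives $y^*-y_c>\sigma-\varepsilon\sigma/2\ge3\sigma/4$. The modulus of continuity of $y^*-y_c$ is controlled by the structural constants. Hence there is a function $\zeta$ with $\|\zeta\|_{C^2}\le C$ which equals $1$ near $S_2$ and $0$ near $S_1$. Put

$$\eta_0=(L+1/\varepsilon)^{-1}f,\qquad\eta_1=L^{-1}(\eta_0/\varepsilon),\qquad\eta=\eta_0+(1-\zeta)\eta_1,\qquad v=-L(\zeta\eta_1).$$

Since $L(\eta_0+\eta_1)=f$, the three identities hold. Lemma A.1(c) gives $\|\eta_0\|_\infty\le C\varepsilon$, so $\|\eta_1\|_{W^{1,\infty}}\le C$ by Lemma A.1(a). Thus $\eta$ and $v$ are bounded by $C$. ∎

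We measure the residuals by

$$D:=\|\delta_1\|_1+\|\delta_2\|_2+\kappa\|\delta_3\|_\infty.$$

**Lemma 4.2** *If $\kappa D\le c$, then $\|U\|_2+\|Y\|_{H^2}\le CD$ and $\|P\|_1\le C\kappa D$.*

*Proof.* For every triple with $L\eta=v+f$, the first two equations of (3.1) yield

$$(P,f)=(\delta_1,\eta)+(\delta_2,v)-Q\big((Y,U),(\eta,v)\big)+(\nu_1,v)+(\nu_2,\varepsilon v+\eta). \tag{4.1}$$

Let $E=\|U\|_2+\|Y\|_{H^2}$ and $\Lambda=\int_{\Omega\setminus S_1}\mu_1+\int_{\Omega\setminus S_2}\mu_2$. Outside $S_i$ we have $\nu_i=\mu_i$. Applying (4.1) with $f=\operatorname{sign}P$ and the pair of Lemma 4.1, we find

$$\|P\|_1\le C\kappa(D+E)+C\kappa^2\Lambda. \tag{4.2}$$

The complementarity conditions at $w^*$ and $w^{k+1}$ imply

$$-(\nu_1,U)-(\nu_2,\varepsilon U+Y)\ge(\mu_1,u^*)+(\mu_2,\varepsilon u^*+y^*-y_c)\ge\tfrac\sigma2\Lambda.$$

Since $Y=L^{-1}U+L^{-1}\delta_3$, condition (H) gives $Q((Y,U),(Y,U))\ge cE^2-CD^2$. We now use (4.1) with $(\eta,v,f)=(Y,U,\delta_3)$, followed by (4.2):

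$$E^2+\Lambda\le C\big(D^2+DE+\kappa^{-1}D\|P\|_1\big)\le C\big(D^2+DE+\kappa D\Lambda\big).$$

For small $\kappa D$ it follows that $E^2+\Lambda\le CD^2$. Inserting this into (4.2) completes the proof. ∎

For pointwise estimates we merge the two constraints. With

$$\ell=\max\{0,(y_c-y)/\varepsilon\},\qquad\lambda=\mu_1+\varepsilon\mu_2,$$

conditions (1.2) and (2.2) imply $u\ge\ell$, $\lambda\ge0$ and $\lambda(u-\ell)=0$. Consequently,

$$\lambda=\big(\lambda-a(u-\ell)\big)^+. \tag{4.3}$$

The same formula holds for $\lambda^*,u^*,\ell^*$, with the same positive function $a$.

**Lemma 4.3** *Let $\Gamma=D/\varepsilon+\|\delta_1\|_2+\|h\|_2D$. If $D\le c\varepsilon$, then*

$$\|P\|_\infty\le C\Gamma,\qquad\|U\|_\infty+\varepsilon\|w^{k+1}-w^*\|_W\le C(\Gamma+\|\delta_2\|_\infty).$$

*Proof.* Lemma 4.2 applies and gives $\|Y\|_\infty\le CD<\varepsilon\sigma/2$. We subtract the two versions of (4.3) and use the second equation of (3.1). This gives

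$$\lambda-\lambda^*=\vartheta_0(g-\delta_2-P),\qquad g=a(\ell-\ell^*)+bY, \tag{4.4}$$

with a measurable function $\vartheta_0$ taking values in $[0,1]$. Here $\|g\|_\infty\le CD/\varepsilon$.

We claim that $\varepsilon\nu_2=\vartheta_1(\lambda-\lambda^*)$ with $0\le\vartheta_1\le1$. At points where $\lambda=0$ or $\lambda^*=0$, this follows from the signs of the multipliers. Where both are positive, we have $U=\ell-\ell^*$, so $|U|<\sigma$ and $|\varepsilon U+Y|<\sigma$. One constraint is active there at $w^*$. By (A4), the other one has slack greater than $\sigma$, and therefore it is still inactive at $w^{k+1}$. Hence $\nu_1=0$ or $\nu_2=0$, which proves the claim.

With $V=\vartheta_0\vartheta_1/\varepsilon\le1/\varepsilon$, the adjoint equation becomes

$$(L^\star+V)P=(\delta_1-hY-bU-V\delta_2)+Vg.$$

Lemma A.1(b) and (c) give $\|P\|_\infty\le C\Gamma$. By (4.4), the function $|\nu_1|+\varepsilon|\nu_2|=|\lambda-\lambda^*|$ is bounded by $C(\Gamma+\|\delta_2\|_\infty)$. The estimates for $\|U\|_\infty$ and $\|P\|_{H^2}$ now follow from the second and first equations of (3.1), respectively. ∎

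## 5. Local convergence analysis

Let $e_k=\|Y^k\|_\infty+\|U^k\|_\infty+\|P^k\|_\infty$, so that $e_k\le C\|w^k-w^*\|_W$.

**Theorem 5.1** *If $e_0\le c(\varepsilon/\kappa)^{1/2}$, then the SQP method is well defined, converges to $w^*$ in $W$ and satisfies*

$$\|w^{k+1}-w^*\|_W\le C\kappa\varepsilon^{-2}\,\|w^k-w^*\|_W^2\qquad(k\ge0). \tag{5.1}$$

*In particular, $\rho\ge c\varepsilon^{3/4}$, and $\rho\ge c\varepsilon^{1/2}$ under* (C).

*Proof.* We use the error measure

$$\theta_k=\|U^k\|_\infty+\|P^k\|_\infty+\varepsilon^{-1}\big(\|U^k\|_2+\|Y^k\|_\infty\big).$$

In the first step, (3.2) gives $D\le C\kappa e_0^2$, which is a small multiple of $\varepsilon$. Lemmas 3.1, 4.2 and 4.3 yield $\theta_1\le C\kappa e_0^2/\varepsilon$. This can be made as small as we like through the choice of $c$.

If $\theta_k$ is small, then (H) holds, $\|h\|_2\le C$, and (3.2) gives

$$\|\delta_1\|_2+\|\delta_2\|_2\le C\varepsilon\theta_k^2,\qquad\|\delta_2\|_\infty\le C\theta_k^2,\qquad\|\delta_3\|_\infty\le C\varepsilon^2\theta_k^2.$$

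Thus $D\le C\varepsilon\theta_k^2$, and the same lemmas give $\theta_{k+1}\le C\theta_k^2$. By induction, $\theta_k\to0$ and Lemma 4.3 applies in every step. Since (3.2) also gives $\Gamma+\|\delta_2\|_\infty\le C\kappa e_k^2/\varepsilon$, we obtain $\|w^{k+1}-w^*\|_W\le C\kappa\varepsilon^{-2}e_k^2$. This proves both the convergence and (5.1). ∎

**Theorem 5.2** *Assume* (T) *and let $\theta_k=\kappa\|Y^k\|_\infty+\|P^k\|_1$. If $\theta_0\le c$, then the SQP method is well defined, converges to $w^*$ in $W$ and satisfies*

$$\theta_{k+1}+\kappa\|U^{k+1}\|_2\le C\theta_k^2\qquad(k\ge0). \tag{5.2}$$

*In particular, $\rho\ge c\varepsilon^{1/2}$, and $\rho\ge c$ under* (C).

*Proof.* If $\theta_k$ is small, then (H) holds and (3.2) gives

$$\kappa D\le C\big(\kappa^2\|Y^k\|_\infty^2+\kappa\|Y^k\|_\infty\|P^k\|_1\big)\le C\theta_k^2.$$

Lemma 4.2 and induction prove (5.2) and $\theta_k\to0$.

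For fixed $\varepsilon$, Lemma 4.3 therefore applies for all large $k$, with $\delta_2=0$ and $\Gamma\le o(1)(1+\|P^k\|_\infty)$. Its first estimate shows that $\|P^k\|_\infty\to0$. Its second estimate then shows that $w^k\to w^*$ in $W$. ∎

**Remark 5.1** *The constants in Theorem 5.2 use $M$ only to bound $\|y^*\|_{H^2}$ and the $L^1$ norms of the terms containing $p^*$. They therefore depend on $u^*$ and $p^*$ only through $\|u^*\|_2+\|p^*\|_1$.*

## 6. Sharpness of the exponents

From now on $\Omega=B_1$. We fix an even function $G\in C^\infty(\mathbb R)$ with

$$G(0)=0,\qquad G''\ge1,\qquad G'(v)=v\ \ (0\le v\le\tfrac12),\qquad G'(v)=v+4\ \ (v\ge1).$$

Newton's method for $G'=0$ maps every $v$ with $|v|\ge1$ to $-4\operatorname{sign}v$. Such two-cycles are classical. We show that the constraints can drive the iterates into one from a very small initial error.

### A family of problems

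Let $\Sigma=\{3/4<|\xi|<3/4+\varepsilon\}$, with $\varepsilon$ small. The radial function $\Theta_0=(-\Delta)^{-1}(\chi_\Sigma/\varepsilon)$ satisfies $0\le\Theta_0\le C$ in $\Omega$ and $\Theta_0\ge c$ in $B_{3/4}$.

Take a partition of $\Omega$ into sets $E_1,E_2,Z,I$ with $E_2\subset\Sigma$, and put $V=\chi_{E_2}/\varepsilon$. Take also numbers $B\ge1$, $0<\tau\le1/50$ and $0<r\le1$, and a function $f$ which vanishes outside $B_{1/2}$ and satisfies $|f|\le1$. Define

$$y^*=0,\qquad u^*=\chi_{E_2}+(1+6\tau)\chi_Z+2\chi_I,\qquad y_c=\varepsilon\chi_{\Omega\setminus E_1}-\chi_{E_1},$$

$$\mu_1^*=B\chi_{E_1},\qquad\mu_2^*=BV,\qquad p^*=(-\Delta)^{-1}\mu_2^*.$$

The state equation is

$$-\Delta y+n(\xi,y)=u,\qquad n(\xi,y)=u^*+f\,\big(\cos r-\cos(y-r)\big).$$

It has the form (1.1) with the coercive operator $A=-\Delta-1$ and the monotone function $d=y+n$. The integrand is

$$\phi=-p^*n(\xi,y)+(p^*+\mu_1^*+\varepsilon\mu_2^*)\,u+\Phi(\xi,u-u^*).$$

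Here $\Phi(\xi,v)=v^2/2$ outside $Z$. On $Z$ we take either $\Phi=v^2$, in which case (T) holds, or $\Phi=2\tau^2G(v/\tau)$.

The first-order conditions at $w^*$ are verified by substitution. At any iterate,

$$b=0,\qquad h=f\cos(y^k-r)\,P^k,\qquad\delta_1=hY^k. \tag{6.1}$$

Thus (A3) holds with $\alpha=1$ and $M=CB$, and (A4) holds with $\sigma=1/2$. The structural constants depend only on $B$, and also on $\tau$ for the second choice of $\Phi$. If $E_1=\emptyset$, then $y_c$ is constant and (C) holds.

We start at $w^0=w^*+(r\zeta_0,0,0,0,0)$, where $\zeta_0\in C_c^\infty(\Omega)$ is fixed and equals $1$ on $B_{1/2}$. Put $t=1-\cos r$, so that $r\le2\sqrt t$. In $(\mathbf{QP}_0)$ we have

$$L=-\Delta,\qquad a=1+\chi_Z,\qquad h=\delta_1=\delta_2=0,\qquad\delta_3=tf.$$

Suppose that the control constraint is active on $E_1$ and the mixed constraint on $E_2\cup Z$. Then (3.1) becomes the linear system

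$$\begin{gathered}-\Delta Y=U+tf,\qquad-\Delta P=\nu_2,\qquad U=\chi_IP-VY-\chi_Z(Y/\varepsilon+6\tau),\\ \nu_1=-\chi_{E_1}P,\qquad\varepsilon\nu_2=\chi_{E_2\cup Z}(aU-P).\end{gathered} \tag{6.2}$$

If a solution of (6.2) gives a feasible point with nonnegative multipliers, then it gives the solution of the strictly convex problem $(\mathbf{QP}_0)$. The active sets will be exactly the ones named. The multipliers are then unique, because the difference of two adjoint states lies in the kernel of $-\Delta+\chi_{E_2\cup Z}/\varepsilon$.

For $Z=\emptyset$, the solution of (6.2) is $t$ times the solution of

$$(-\Delta+V)\hat Y=\chi_I\hat P+f,\qquad(-\Delta+V)\hat P=-V\hat Y/\varepsilon,\qquad\hat U=\chi_I\hat P-V\hat Y. \tag{6.3}$$

Testing the first equation with $\hat P$ and the second with $\hat Y$, and applying the maximum principle to the second, we obtain

$$\|\hat U\|_2^2=-(f,\hat P),\qquad\|\hat P\|_\infty\le\|\hat Y\|_\infty/\varepsilon. \tag{6.4}$$

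For $f=0$ it follows that $\hat U=\hat Y=\hat P=0$. By the Fredholm alternative, the differential operator in (6.3) is an isomorphism from $\mathcal Y^2$ onto $L^2(\Omega)^2$.

### Amplification of the residual

**Lemma 6.1** *Let $j\ge1$ be an integer, $s=\varepsilon^{1/(2j+4)}$, $I=B_{2s}$, $E_2=\Sigma$ and $Z=\emptyset$. There is an admissible function $f$, independent of $\varepsilon$, such that for all small $\varepsilon$*

$$\|\hat Y\|_\infty\ge c_j\,\varepsilon^{-\frac12+\frac1{j+2}}.$$

*Proof.* Constants may depend on $j$. Let $H=\operatorname{Re}(\xi_1+i\xi_2)^j$ and $q=2j+N-2$. The Kelvin transform $\tilde H=|\xi|^{-q}H$ is harmonic away from the origin. Fix $\zeta\in C_c^\infty(B_2)$ with $\zeta=1$ on $B_1$, and write $\zeta_s=\zeta(\cdot/s)$. For $4s<1/4$, let

$$\bar Y=c_0(\zeta_{1/4}-\zeta_s)\tilde H,\qquad-\Delta\bar Y=\bar U+f,$$

where $\bar U$ is supported in $I$ and $f$ in $\{1/4\le|\xi|\le1/2\}$. The function $f$ does not depend on $s$, and we choose $c_0>0$ so that $|f|\le1$. Scaling and Green's formula give

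$$\|\bar U\|_2\le Cs^{-j-N/2},\qquad(f,H)=-c_0\,q\int_{\partial B_1}H^2\ne0.$$

The function $\Delta\hat P$ vanishes outside $\Sigma$, and $\bar Y$ vanishes on $\Sigma$. Hence $(\bar U+f,\hat P)=0$. By (6.4), $\|\hat U\|_2^2=(\bar U,\hat P)=(\bar U,\hat U)$, so $\|\hat U\|_2\le\|\bar U\|_2$. Since $\sqrt\varepsilon=s^{j+2}$,

$$\int_\Sigma|\hat U|\le C\sqrt\varepsilon\,\|\bar U\|_2\le Cs^{2-N/2}\to0. \tag{6.5}$$

Separation of variables shows that $\Theta:=(-\Delta)^{-1}(VH)=g(|\xi|)H$, where

$$g(\varrho)=\frac1{q\varepsilon}\int_{3/4}^{3/4+\varepsilon}z^{q+1}\big(\max\{\varrho,z\}^{-q}-1\big)\,dz.$$

Thus $|g|\le C$, and $g=g(0)\ge c$ on $[0,3/4]$. From $-\Delta\hat Y=\hat U+f$ we get

$$(\hat U+f,\Theta)=(\hat Y,VH)=-\int_\Sigma\hat UH.$$

Together with (6.5), this proves that $\int_I\hat UH\to-(f,H)\ne0$.

On the other hand, $-\Delta\hat Y=\chi_I\hat U$ in $B_{1/4}$. Therefore

$$\Big|\int_I\hat UH\Big|=\big|(\hat Y,\Delta(\zeta_{2s}H))\big|\le Cs^{j+N-2}\|\hat Y\|_\infty.$$

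Hence $\|\hat Y\|_\infty\ge cs^{-j}$, which is the assertion. ∎

**Theorem 6.1** *Let $N\in\{2,3\}$ and $\beta>0$. There are structural constants and numbers $c,C>0$ such that, for every sufficiently small $\varepsilon$, problems of the following kinds exist with these structural constants.*

*(a) A problem with $\rho\le C\varepsilon^{3/4-\beta}$, and a problem satisfying* (C) *with $\rho\le C\varepsilon^{1/2}$. In each case there is a starting point within the stated distance for which all subproblems are strictly convex and the controls fail to converge on a set of positive measure.*

*(b) For every sufficiently small $r>0$, a problem satisfying* (T) *and a starting point with*

$$\|w^0-w^*\|_W\le Cr,\qquad\|w^1-w^*\|_W\ge c\,\varepsilon^{-5/2+\beta}r^2.$$

*There is also such a problem satisfying both* (T) *and* (C)*, with $\varepsilon^{-2}$ in place of $\varepsilon^{-5/2+\beta}$.*

*(c) A problem satisfying* (T) *with $\rho\le C\varepsilon^{1/2}$. For a starting point within this distance, $(\mathbf{QP}_1)$ is unbounded below.*

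*Proof.* **Step 1: the first iterate in (a) and (b).** Let $B=1$. We begin with $Z=\emptyset$ and one of two configurations.

- Without (C), we use that of Lemma 6.1 with $1/(j+2)\le\beta$. Then $\|\hat Y\|_\infty\ge c\varepsilon^{-1/2+\beta}$.
- With (C), we take $I=\Omega$ and $f=-\chi_{B_{1/2}}$. Then $\hat P=0$ and $\|\hat Y\|_\infty\ge c$.

Changing the sign of $f$ if necessary, we have $\hat Y(\xi_0)=-\|\hat Y\|_\infty$ at some $\xi_0\in\Omega$. We couple $r$ and $\tau$ by

$$t\,\|\hat Y\|_\infty=20\tau\varepsilon. \tag{6.6}$$

Now let $Z$ be a small ball around $\xi_0$, and remove it from the other three sets. This changes the coefficients and the right-hand side of (6.2) only on $Z$, by amounts which are bounded for fixed $\varepsilon$. Multiplication by $\chi_Z$ has norm $O(|Z|^{1/2})$ from $\mathcal Y$ to $L^2(\Omega)$. Hence (6.2) remains uniquely solvable, and its solution $(Y,P)$ tends to $t(\hat Y,\hat P)$ uniformly as $Z$ shrinks. By (6.4) and (6.6), we can fix $Z$ such that $|Z|\le\tau^2\varepsilon^2$ and

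$$\|Y\|_\infty\le21\tau\varepsilon,\qquad\|P\|_\infty\le21\tau,\qquad Y\le-19\tau\varepsilon\ \text{ on }Z.$$

It follows that $|U|\le21\tau$ in $\Omega$, and that

$$U\ge13\tau,\qquad\varepsilon\mu_2=2U-P\ge5\tau\qquad\text{on }Z. \tag{6.7}$$

Since $42\tau<1$, we also have $\mu_1=1-P>0$ on $E_1$ and $\varepsilon\mu_2=1+U-P>0$ on $E_2$. The control is positive outside $E_1$. On $E_1\cup I$, the slack of the mixed constraint is at least $\varepsilon-42\tau\varepsilon>0$. So (6.2) does give $w^1$.

**Step 2: proof of (b).** Choose $\Phi=v^2$ on $Z$. The structural constants are then independent of $\tau$, so we may prescribe any small $r$ and define $\tau$ by (6.6). By (6.7),

$$\|w^1-w^*\|_W\ge\frac{5\tau}\varepsilon=\frac{t\|\hat Y\|_\infty}{4\varepsilon^2}\ge\frac{\|\hat Y\|_\infty}{16\,\varepsilon^2}\,r^2.$$

**Step 3: proof of (a).** Choose $\Phi=2\tau^2G(v/\tau)$ on $Z$. We show that, for a sufficiently small $\tau$ independent of $\varepsilon$,

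$$\|Y^k\|_\infty\le21\tau\varepsilon,\qquad\|P^k\|_\infty\le21\tau,\qquad|U^k|\ge\tau\ \text{ on }Z \tag{6.8}$$

for all $k\ge1$. Step 1 covers $k=1$.

Suppose that (6.8) holds for some $k$. Then $a=1+\chi_Z$, and $|h|\le21\tau$ by (6.1). Hence (H) holds with constants independent of $\tau$ and $\varepsilon$. The residuals satisfy

$$|\delta_1|\le C\tau^2\varepsilon,\qquad\delta_2=-8\tau\chi_Z\operatorname{sign}U^k,\qquad|\delta_3|\le C\tau^2\varepsilon^2.$$

We apply Section 4 with $\kappa=\varepsilon^{-1/2}$ in both configurations. Since $|Z|\le\tau^2\varepsilon^2$, we have $D\le C\tau^2\varepsilon$. The constants in Lemmas 4.2 and 4.3 do not depend on $\tau$. For small $\tau$ these lemmas give

$$\|Y^{k+1}\|_\infty\le C\tau^2\varepsilon\le\tau\varepsilon,\qquad\|P^{k+1}\|_\infty\le C\tau^2\le\tau.$$

On $Z$ we have $\lambda^*=0$, so (3.1) and complementarity yield

$$U^{k+1}=\max\Big\{\tfrac12P^{k+1}-4\tau\operatorname{sign}U^k,\ \ -6\tau-Y^{k+1}/\varepsilon,\ \ -u^*\Big\}.$$

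The first entry is at least $-9\tau/2$, and the other two are at most $-5\tau$. Therefore

$$|U^{k+1}+4\tau\operatorname{sign}U^k|\le\tau/2\quad\text{on }Z.$$

This proves (6.8) for $k+1$. It also shows that $U^k$ changes sign in every step and does not converge on $Z$. Finally, (6.6) gives $\rho\le Cr\le C(\varepsilon/\|\hat Y\|_\infty)^{1/2}$, which implies both bounds in (a).

**Step 4: proof of (c).** Take $E_2=\Sigma$, $I=Z=\emptyset$, $f=-\chi_{B_{1/2}}$ and $t=B\varepsilon$. The number $B$ is chosen below, and $c,C$ are independent of it until then. Let $\eta=(-\Delta+V)^{-1}\chi_{B_{1/2}}$, so that $0\le\eta\le1$. The solution of (6.2) is

$$Y=-B\varepsilon\eta,\qquad U=B\eta\chi_\Sigma\ge0,\qquad P=B(-\Delta+V)^{-1}(V\eta)\in[0,B].$$

For $B\varepsilon<1$, it gives a feasible point with nonnegative multipliers, and hence it gives $w^1$.

Testing the equation for $\eta$ with $\Theta_0$, and using $\int_\Omega V\le C$, we find

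$$c\le(\chi_{B_{1/2}},\Theta_0)=(V\eta,1+\Theta_0)\le C(V\eta,\eta)^{1/2}.$$

The function $P$ is radial and harmonic in $B_{3/4}$, so it is constant there. Since $(P,\chi_{B_{1/2}})=B(V\eta,\eta)$, this constant is at least $cB$. By (6.1), the coefficient $h$ of $(\mathbf{QP}_1)$ satisfies $h\le-cB\chi_{B_{1/2}}$ once $B\varepsilon$ is small.

In $(\mathbf{QP}_1)$, consider the direction $x=(L^{-1}1,1)$. We have $L^{-1}1\ge(-\Delta+1)^{-1}1\ge0$, and the middle function is at least $c$ on $B_{1/2}$. Therefore

$$Q(x,x)\le|\Omega|-cB<0$$

for a sufficiently large fixed $B$. Large constant controls are feasible, and adding a positive multiple of $x$ preserves feasibility. Thus $(\mathbf{QP}_1)$ is unbounded below, while $r\le2\sqrt{B\varepsilon}$. ∎

## 7. Examples with fixed data

The radius can also shrink when neither the data nor the solution depend on $\varepsilon$. Fix $J\in C_c^\infty(-\frac12,\frac12)$ such that $|J'''|\le1/2$ and $J(v)$ is a negative multiple of $v^3$ near $0$. Put $\Phi(\xi,v)=G(v)+|\xi|^2J(v)$, so that $\Phi_{vv}\ge1/2$. For $K\ge1$ and $s\in\{1,2\}$, consider

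$$\begin{gathered}\text{Minimize }\int_{B_1}\Phi(\xi,u-K)\,d\xi\quad\text{subject to}\\ -\Delta y+K=u,\qquad y|_{\partial B_1}=0,\qquad u\ge0,\qquad\varepsilon u+y\ge-2|\xi|^s.\end{gathered} \tag{7.1}$$

This problem is strictly convex, and $w^*=(0,K,0,0,0)$ for every $\varepsilon$. Conditions (A1)–(A4) and (C) hold uniformly. For $s=2$, all data are of class $C^\infty$.

**Theorem 7.1** *For a sufficiently large fixed $K$ and all small $\varepsilon$, problem* (7.1) *satisfies*

$$c\varepsilon^{1/2}\le\rho\le C\varepsilon^{1/2}\quad(s=1,\ N\in\{2,3\}),\qquad\qquad\rho\le C\varepsilon^{1/4}\quad(s=2,\ N=3).$$

*In each case there is a constant initial control, within the stated upper bound, for which $u^k$, $k\ge2$, alternates between $K-4$ and $K+4$ on a nonempty open set.*

*Proof.* The lower bound is contained in Theorem 5.1. In the rest of the proof, constants are independent of $K$ and $\varepsilon$, and $\varepsilon$ is small depending on $K$.

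The scalar Newton map $\mathcal N(\xi,v)=v-\Phi_v/\Phi_{vv}$ satisfies

$$|\mathcal N|\le C_0,\qquad\mathcal N=-4\operatorname{sign}v\ \ (|v|\ge1),\qquad|\mathcal N|\le|\xi|^2v^2\ \ (|v|\le\tfrac12). \tag{7.2}$$

Problem $(\mathbf{QP}_k)$ minimizes $\int a\,(U-\mathcal N(\xi,U^k))^2$ subject to

$$-\Delta Y=U,\qquad U\ge-K,\qquad\varepsilon U+Y\ge-\varepsilon K-2|\xi|^s. \tag{7.3}$$

**Step 1: the first iterate.** Start with $U^0\equiv r$, where $r\ge0$ is small. Then $n_0=\mathcal N(\cdot,r)$ satisfies $-r^2\le n_0\le-cr^2|\xi|^2$. The solution $U=U^1$ is unique, hence radial, and

$$a(U-n_0)=P+\mu_1+\varepsilon\mu_2,\qquad-\Delta P=\mu_2.$$

Thus $P\ge0$, $U\ge n_0>-K$ and $\mu_1=0$. It follows that

$$P=(1-\varepsilon\Delta)^{-1}\big(a(U-n_0)\big),\qquad U=\max\big\{n_0+P/a,\ -K-(Y+2|\xi|^s)/\varepsilon\big\}.$$

By strong convexity, $U$ depends continuously on $r$ in $L^2(\Omega)$. These formulas show that it does so in $C(\overline\Omega)$ as well. For $r=0$ we have $U=0$.

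Suppose that $\|U\|_\infty\le2$. Since $Y$ is radial, $|Y(\xi)-Y(0)|\le|\xi|^2\le|\xi|^s$. Comparing the mixed constraint at an active point $\xi$ with that at the origin gives $2|\xi|^s\le4\varepsilon+|\xi|^s$. Hence $\mu_2$ vanishes for $|\xi|>R:=(4\varepsilon)^{1/s}$. Since $\varepsilon\mu_2\le a(U-n_0)\le C$, in both cases of the theorem we have

$$\|P\|_2\le C\|\mu_2\|_1\le CR^N/\varepsilon\le CR.$$

Let $\mathcal G\in L^2(\Omega)$ be the Green function with pole $0$. It satisfies $0<\mathcal G\le C/|\xi|$. Feasibility at the origin gives

$$-\varepsilon(K+2)\le Y(0)=\big(\mathcal G,\ n_0+(P+\varepsilon\mu_2)/a\big)\le-cr^2+CR.$$

So $\|U\|_\infty\le2$ implies

$$r^2\le C(R+K\varepsilon). \tag{7.4}$$

By continuity, some $r$ satisfying (7.4) has $\|U\|_\infty=2$, and we fix it. Since $U\ge-r^2$, the open set $\{U>1\}$ is nonempty.

**Step 2: the later iterates.** Let $v_1=U$ and $v_{k+1}=\mathcal N(\cdot,v_k)$. By radial symmetry, $P=\|\mu_2\|_1\mathcal G$ for $|\xi|>R$. Hence $|U|\le r^2+CR/|\xi|$ there, and $|U|\le1/2$ outside a ball $B_{C_1R}$. By (7.2) and (7.4), for all $k\ge2$,

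$$|v_k|\le C_0\ \text{ in }B_{C_1R},\qquad|v_k|\le|\xi|^2U^2\le C(r^4+R^2)\le C\varepsilon\ \text{ elsewhere}.$$

The potential $(-\Delta)^{-1}\chi_{B_{C_1R}}$ is bounded by $CR^2$ for $N=3$ and by $CR^2|\log R|$ for $N=2$. In the cases considered, both bounds are at most $C\varepsilon$. Therefore $\|(-\Delta)^{-1}v_k\|_\infty\le C_2\varepsilon$ for $k\ge2$.

Choose $K>C_0+C_2$. Then every $v_k$ with $k\ge2$ satisfies (7.3), so $U^k=v_k$ by induction. On $\{U>1\}$, (7.2) gives $U^k=4(-1)^{k-1}$ for $k\ge2$. Hence $\rho\le r$, and (7.4) yields $\rho=O(\varepsilon^{1/(2s)})$. ∎

## 8. Remarks on the scope of the results

For quadratic control costs and continuous $y_c$, Theorem 5.2 gives a radius independent of $\varepsilon$. Theorem 6.1 shows that neither of these two conditions can simply be dropped. By Theorem 7.1, smoothness and convexity do not replace the first one in three dimensions.

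The radius is much larger than the quadratic estimate alone suggests. Iterating (5.1) gives only $\rho\ge c\varepsilon^{5/2}$, and by Theorem 6.1(b) the exponent in (5.1) cannot be improved.

Theorem 6.1(c) concerns the method with globally solved subproblems. It says nothing about variants which accept stationary points of nonconvex subproblems. Theorems 6.1(a) and 7.1 apply to those variants too, since their subproblems are strictly convex.

We have not determined the factors of size $\varepsilon^{o(1)}$ in the entries $\varepsilon^{3/4}$ and $\varepsilon^{-5/2}$, nor the worst exponent for smooth fixed data. For $N=3$, the latter lies between $1/4$ and $1/2$ by Theorems 5.1 and 7.1.

## Appendix A. Auxiliary results

**Lemma A.1** *Let $L=A+e$ with $0\le e\le C$, and let $0\le V\in L^\infty(\Omega)$. The following estimates hold for $L$ and for $L^\star$, with constants independent of $V$.*

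*(a) $\|L^{-1}f\|_{H^2}\le C\|f\|_2$ and $\|L^{-1}f\|_{W^{1,\infty}}\le C\|f\|_\infty$.*

*(b) The function $\eta=(L+V)^{-1}f$ satisfies $\|\eta\|_\infty+\|V^{1/2}\eta\|_2\le C\|f\|_2$.*

*(c) $\|(L+V)^{-1}(Vg)\|_\infty\le C\|g\|_\infty$.*

*Proof.* The $H^2$ estimate is standard, see Grisvard (1985). Under (A1), the domain satisfies a uniform exterior sphere condition, so the usual barrier gives $|L^{-1}f|\le C\|f\|_\infty\operatorname{dist}(\cdot,\partial\Omega)$. Scaled interior $W^{2,q}$ estimates with $q>N$ then bound the gradient, see Gilbarg and Trudinger (2001, Chapter 9 and Section 14.1).

Coercivity implies the weak maximum principle. Hence $|\eta|\le L^{-1}|f|$, and testing the equation with $\eta$ completes the proof of (b).

For (c), the bounded function $z=1+A^{-1}|a_0|\ge1$ satisfies $(L+V)z\ge V$. Thus $|(L+V)^{-1}(Vg)|\le z\|g\|_\infty$. The adjoint operator has the same form as $L$. ∎

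**Lemma A.2** *If $w^k\in W$ and* (H) *holds, then $(\mathbf{QP}_k)$ has a unique global solution. It is characterized by* (1.2), (2.2) *and* (3.1)*, and $w^{k+1}\in W$.*

*Proof.* After elimination of the state, the objective is continuous and strongly convex on $L^2(\Omega)$. The constraints read $u\ge0$ and $\varepsilon u+L^{-1}u\ge g$ with some $g\in L^\infty(\Omega)$. Large constants are feasible by the maximum principle, so a unique minimizer exists.

For any $f_1,f_2\in L^2(\Omega)$, the function $v=|f_1|+|f_2|/\varepsilon$ satisfies $v\ge f_1$ and $\varepsilon v+L^{-1}v\ge f_2$. Thus the range of the linear constraint operator minus the nonnegative cone is all of $L^2(\Omega)^2$. By the multiplier theorem of Zowe and Kurcyusz (1979), this regularity condition yields multipliers $\mu_1,\mu_2\in L^2(\Omega)$. The resulting optimality system is also sufficient, by convexity.

The state and the adjoint state belong to $\mathcal Y$. By the second equation of (3.1), $\lambda-au$ is bounded. Formula (4.3) then shows that $\lambda$ is bounded, and hence so are $\mu_1$, $\mu_2$ and $u$. ∎
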